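# Exact Regret of Optimistic and Thompson Arm Selection in Dueling Bandits with Deep or Shallow Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Park and Paik (2025) study six arm selection rules for contextual dueling bandits, with a last-layer exploration bonus and optional variance weighting. They state one regret bound for all six. We ask which rule is best, and what the last-layer restriction costs. For fixed features, i.i.d. arms and a sparse schedule of forced comparisons, we compute $\lim T^{-1/3}R_T$ for every rule and every confidence coefficient. After tuning, four rules tie, and the other two are worse by factors $1.25\ldots$ and $\pi^{1/3}$, whatever the instance. Variance weighting does not change the limit. With a full-feature bonus, the best UCB coefficient is $\sqrt2$ in every dimension. For rotation-invariant arms, exploring with even one feature costs less than 26%. We also find the smallest constant available to any horizon-free policy. It is attained by a bonus that is a quadratic form rather than a norm.

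## 1 INTRODUCTION

A contextual dueling bandit selects two arms per round and observes which one is preferred. Oh et al. (2025) consider three ways to select the pair: asymmetric (ASYM), optimistic symmetric (OSYM) and candidate-based symmetric (CSYM). Each has an Upper Confidence Bound (UCB) version and a Thompson Sampling (TS) version. All network parameters enter the utility estimate, but only last-layer features enter the bonus. Observations may be weighted by their inverse estimated variance.

Their bound, $\widetilde O(d\sqrt{\sum_t\sigma_t^2}+\sqrt{dT})$, does not distinguish the six rules. It also uses a confidence coefficient that grows with $d$ and $t$, whereas their experiments fix the coefficient at 1 and, in the synthetic tasks, draw arms independently. This suggests a question: **with random arms and a constant coefficient, what regret does each variant actually incur?**

We answer it for the linearized model. In the long run every rule plays the estimated best arm twice, except when the two leading arms nearly tie. The rules differ only in the band of near ties inside which they compare. The regret is of order $T^{1/3}$, an exponent familiar from selective sampling. Our subject is the leading constant, which separates the rules.

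**Table 1: The six rules after tuning.** The last column holds for deep and shallow exploration, with or without variance weighting.

| Rule | Best coefficient (deep) | Regret relative to UCB |
|---|---|---|
| UCB-ASYM, UCB-OSYM, UCB-CSYM, TS-CSYM | $\sqrt2$ | $1$ |
| TS-OSYM | $\sqrt{8\pi/(3\pi+2)}\approx1.48$ | $\big(\frac{3\pi+2}{3+2\sqrt2}\big)^{1/3}\approx1.25$ |
| TS-ASYM | $2$ | $\pi^{1/3}\approx1.46$ |

We make three contributions.

1. We give the exact asymptotic regret of every variant (Theorem 1). The main step shows that the rescaled Gram matrix converges to an $L_3$ Lewis ellipsoid.
2. We determine the locally minimax constant over all horizon-free policies, and attain it without knowing the arm distribution (Theorem 2).
3. For rotation-invariant arms, we evaluate the cost of shallow exploration and the distance from UCB to the optimum (Corollary 2).

## 2 RELATED RESULTS

**Contextual Dueling Bandits.** The UCB rules CSYM, ASYM and OSYM go back to Saha (2021), Bengs et al. (2022) and Di et al. (2024), respectively. TS-ASYM is due to Verma et al. (2025), and the symmetric TS rules to Oh et al. (2025). Ben Yahmed et al. (2026a) and Zhang et al. (2026) remove the worst-case link curvature from the leading term for general utility classes. These works bound the regret at the scale $\sqrt T$. So does the gap-dependent bound of Sekhari et al. (2023) when the gap has positive density at zero, as it does here.

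**Learning near a Decision Boundary.** Dekel et al. (2012) query a label when the estimated margin is below a confidence width. At margin exponent one they obtain $\widetilde O(T^{1/3})$ regret with $\widetilde O(T^{2/3})$ queries. This is the closest earlier analysis we know, and it does not identify constants. Tie-breaker designs (Owen and Varian, 2020) treat a related one-stage trade-off. With numerical rewards and diverse contexts, regret is logarithmic (Goldenshluger and Zeevi, 2013). We borrow from that work the use of the van Trees inequality.

**Shallow Exploration and Constant Coefficients.** The last-layer UCB scheme is due to Xu et al. (2022). Ben Yahmed et al. (2026b) analyze LinUCB with an arbitrary constant radius on curved arm sets. The ellipsoid we encounter was introduced by Lewis (1978), and the contraction argument for it is that of Cohen and Peng (2015).

## 3 PROBLEM SETTING

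Fix $d,K\ge2$. In round $t$ the learner sees arms $x_{t,1},\dots,x_{t,K}$, all drawn independently from a law $P$ on the unit ball of $\mathbb R^d$. It selects $(i_t,j_t)\in[K]^2$, with $i_t=j_t$ allowed. Writing $z_t=x_{t,i_t}-x_{t,j_t}$, it observes
$$o_t\sim\mathrm{Bernoulli}\big(g(\theta^\top z_t)\big),\qquad g(u)=1/(1+e^{-u}).$$
One may regard $x$ as the full gradient feature of a linearized network. The features do not change during learning.

**Objective.** We study the expected cumulative average regret
$$R_T(\theta)=\mathbb E\sum_{t\le T}r_t,\qquad r_t=\max_k\theta^\top x_{t,k}-\tfrac12\theta^\top(x_{t,i_t}+x_{t,j_t}).$$
A policy is *horizon-free* if it does not depend on $T$.

Our results are local around a parameter $\theta_*\ne0$. Let $H=\theta_*^\perp$, let $\Pi$ be the orthogonal projection onto $H$, and put $p=d-1$.

## 4 METHOD

### 4.1 Utility Estimator

Fix $\lambda>0$ and $\epsilon\in(0,\frac12]$. Let
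$$\hat\theta_t=\arg\min_\vartheta\Big\{\frac\lambda2|\vartheta|^2-\sum_{s<t}\omega_s\log g\big((2o_s-1)\vartheta^\top z_s\big)\Big\},\qquad V_t=\lambda I+\sum_{s<t}\omega_sz_sz_s^\top .$$
The variance-agnostic weight is $\omega_s=1$. The variance-aware weight is
$$\omega_s=\big(4\max\{g'(\hat\theta_s^\top z_s),\epsilon^2\}\big)^{-1},$$
where $g'=g(1-g)$. Oh et al. omit the factor 4, so their variance-aware confidence coefficient equals twice ours.

### 4.2 Arm Selection Methods

For a subspace $L\ne\{0\}$ and a coefficient $a>0$, define the bonus
$$B_t(z)=a\sup\{y^\top z:\ y\in L,\ y^\top V_ty\le1\}.\tag{1}$$

Exploration is **deep** if $L=\mathbb R^d$, in which case $B_t(z)=a\|z\|_{V_t^{-1}}$. It is **shallow** if $\theta_*\notin L$. We assume one of these two cases. When $L$ is spanned by the last-layer coordinates, (1) is the bonus computed from the last-layer Gram matrix.

Put $\hat u_i=\hat\theta_t^\top x_{t,i}$ and $B_{ij}=B_t(x_{t,i}-x_{t,j})$. Let $k_1$ be the greedy arm, and let the $\xi$'s be fresh independent standard normals.

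- **ASYM.** Play $k_1$ against the maximizer of $\hat u_j+B_{jk_1}$ (UCB) or $\hat u_j+B_{jk_1}\xi_j$ (TS).
- **OSYM.** Play the ordered pair maximizing $\hat u_i+\hat u_j+B_{ij}$ (UCB) or $\hat u_i+\hat u_j+B_{ij}\xi_{ij}$ (TS).
- **CSYM.** Let $\mathcal C_t=\{i:\hat u_j-\hat u_i\le B_{ij}\text{ for all }j\}$. Play the pair in $\mathcal C_t^2$ maximizing $B_{ij}$ (UCB) or $B_{ij}^2\big(1+\xi_{ij}/\sqrt{4\log(Kt^2)}\big)$ (TS).

**Forced Rounds.** We add one step to these rules. When $t$ is a fourth power, the learner plays $(1,2)$. Near ties reveal little about the length of $\theta$, and forced rounds supply that information at total cost $O(T^{1/4})$.

## 5 REGRET ANALYSIS

**Assumption 1.** For all $\vartheta$ near $\theta_*$, the variable $\vartheta^\top x$ has a density $q_\vartheta\le\bar q$. For each continuous $F$, the function $q^F_\vartheta(u)=\mathbb E[F(x)\mid\vartheta^\top x=u]\,q_\vartheta(u)$ tends to $q^F_{\theta_*}$ in $L^1(\mathbb R)$ as $\vartheta\to\theta_*$.

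**Definition 1.** Let $q=q_{\theta_*}$ have distribution function $Q$, and let $x,x'\sim P$ be independent. The *tie measure* is the finite, symmetric measure $\nu$ on $H$ given by
$$\int F\,d\nu=K(K-1)\int\mathbb E\big[F(x-x')\mid\theta_*^\top x=\theta_*^\top x'=u\big]\,q(u)^2Q(u)^{K-2}\,du.$$

**Assumption 2.** Every proper linear subspace of $H$ is $\nu$-null.

Both assumptions hold at every $\theta_*\neq0$ if $P$ has a bounded density on the ball, or on the sphere with $d\ge3$. Indeed, the marginals are then bounded, rotations and dilations act continuously on $L^1$, and the conditional laws have densities on the slices.

For $b\ge0$ in $L^2(\nu)$, which represents the shape of a band, define
$$M=\int zz^\top d\nu,\qquad N_b=\int b(z)\,zz^\top d\nu,$$
$$\alpha(b)=\int b^2d\nu,\qquad\beta(b)=\operatorname{tr}(MN_b^{-1}),\qquad \mathcal E(b)=\alpha(b)^{1/3}\beta(b)^{2/3}.$$
Inverses are taken on $H$ and extended by zero, and $\beta=\infty$ if $N_b$ is singular on $H$. Here $\alpha$ measures the cost of comparing and $\beta$ the cost of estimation error. Rescaling $b$ leaves $\mathcal E$ unchanged.

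Let $L_0=H$ in the deep case and $L_0=L$ in the shallow case. For a positive definite form $A$ on $L_0$, put $b_A(z)=\sup\{y^\top z:y\in L_0,\ y^\top Ay\le1\}$.

**Lemma 1.**

(a) There is a unique positive definite form $A_L$ on $L_0$ with $A_L=N_{b_{A_L}}|_{L_0}$. We write $b_L=b_{A_L}$.

(b) The functional $J(b)=\frac34\alpha(b)+2\beta(b)$ has a unique minimizer $b_*$, characterized by
$$b_*(z)=\tfrac43z^\top D_*z,\qquad D_*=N_{b_*}^{-1}MN_{b_*}^{-1}.\tag{2}$$

The equation in (a) defines the $L_3$ Lewis ellipsoid of $\nu$.

Each rule multiplies the width of its band by a random variable $\zeta$. Its moments $m_j=\mathbb E\zeta^j$ are as follows.

| Rule | $\zeta$ | $m_1$ | $m_2$ |
|---|---|---|---|
| All UCB rules, TS-CSYM | $1$ | $1$ | $1$ |
| TS-OSYM | $\max(\xi,\xi',0)$ | $\frac{1+\sqrt2}{2\sqrt\pi}$ | $\frac34+\frac1{2\pi}$ |
| TS-ASYM | $\max(\xi,0)$ | $\frac1{\sqrt{2\pi}}$ | $\frac12$ |

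**Theorem 1 (Exact regret).** Under Assumptions 1–2, consider any of the six rules, either weighting, and any $a>0$. For every sequence $\theta_T\to\theta_*$,
$$\lim_{T\to\infty}\frac{R_T(\theta_T)}{T^{1/3}}=\Big(\frac{3am_1}2\Big)^{-2/3}\Big(\frac34m_2a^2\alpha(b_L)+3\beta(b_L)\Big).\tag{3}$$

**Corollary 1 (Tuning and ranking).** The limit (3) is minimized at $a_*^2=2\beta(b_L)/(m_2\alpha(b_L))$, where it equals
$$(9/2)^{2/3}\,(m_2/m_1^2)^{1/3}\,\mathcal E(b_L).$$
Using $a=\kappa a_*$ multiplies this value by $(\kappa^2+2)/(3\kappa^{2/3})$. For deep exploration, $a_*=\sqrt{2/m_2}$ and $\mathcal E(b_L)\le p^{2/3}(K\bar q)^{1/3}$.

The tuned constant is thus a factor depending only on the rule, times a factor depending only on the instance and $L$. This gives Table 1.

To compare with arbitrary policies, set
$$C_*=J(b_*)=(9/2)^{2/3}\min_b\mathcal E(b).$$
The second equality follows by optimizing the scale of $b$.

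The matrix $D_*$ can be estimated from past arms. In round $t$, put $\vartheta=\hat\theta_{\lceil t/2\rceil}$ and $h=t^{-1/4}$. For each round $s\in[t/2,t)$ whose two best arms under $\vartheta$ differ in value by at most $h$, project their difference onto $\vartheta^\perp$ and give it mass $2/(th)$. Call the resulting measure $\hat\nu_t$. Let $\hat D_t$ be the matrix in (2) for $\hat\nu_t$ on $\vartheta^\perp$. Set $\hat D_t=0$ if $\vartheta=0$ or the support does not span $\vartheta^\perp$.

**Theorem 2 (Optimal constant).** Let Assumptions 1–2 hold.

(a) For every horizon-free policy, even one that knows $P$, and every neighborhood $U$ of $\theta_*$,
$$\limsup_{T\to\infty}\ \sup_{\theta\in U}\ T^{-1/3}R_T(\theta)\ge C_*.$$

(b) Any of the three UCB rules, with (1) replaced by $B_t(z)=\frac43t^{-1/3}z^\top\hat D_tz$, satisfies $T^{-1/3}R_T(\theta_T)\to C_*$ whenever $\theta_T\to\theta_*$.

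**Corollary 2 (Rotation-invariant arms).** Suppose in addition that $P$ is rotation invariant. Let $\mu_j=\int|z|^jd\nu$, and let $\chi_k$ be the mean length of a standard normal vector in $\mathbb R^k$.

(a) We have $C_*=(9p\mu_2/2)^{2/3}\mu_4^{-1/3}$. Tuned deep UCB exceeds $C_*$ by the factor $(\mu_2\mu_4/\mu_3^2)^{1/3}$. For uniform arms on the sphere and fixed $K$, this factor tends to 1 as $d\to\infty$. Over all rotation-invariant $P$ it is unbounded.

(b) For shallow exploration with $\dim L=k$, the best coefficient is $a_*=k^{-1}\sqrt{2((k+1)p-k)/m_2}$. The ratio of tuned shallow regret to tuned deep regret tends to
$$\Big(\frac{\varphi(k)}{\varphi(p)}\Big)^{1/3}<2^{1/3},\qquad\text{where }\ \varphi(k)=\frac k{\chi_k^2}\Big(p-\frac k{k+1}\Big)^2.$$

## 6 CONCLUSION

With random arms, the six rules can be ranked exactly. The three UCB rules agree to leading order, and randomizing the band costs a universal factor. Variance weights have no leading-order effect because almost all comparisons are near ties. For rotation-invariant arms, shallow exploration loses little once its coefficient is enlarged.

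These results are asymptotic in $T$, with $d$ and $K$ fixed, and we report no experiments. We have not treated features that move during training, and we do not know when the forced rounds can be dropped. The lower bound applies only to horizon-free policies.

# Supplementary Material

## ORGANIZATION OF THE SUPPLEMENTARY MATERIAL

Appendix A treats near ties, proves Lemma 1 and gives basic estimates. Appendix B computes the regret of a given band. Appendix C identifies the band produced by (1) and proves Theorem 1. Appendix D proves Theorem 2, and Appendix E proves the corollaries.

## A PRELIMINARIES

Constants $c,C>0$ may depend on the instance and the hyperparameters, but not on $t$ or $T$. Let $\mathbb B$ be the ball of radius 2.

### A.1 Near Ties

Rank $K$ fresh arms by $\vartheta^\top x$, and call the first two $x_{(1)},x_{(2)}$. Put $Z=x_{(1)}-x_{(2)}$ and $\Delta=\vartheta^\top Z$. The loss from acting greedily for $\vartheta$ when the truth is $\vartheta'$ is
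$$\Psi(\vartheta',\vartheta)=\mathbb E\big[\max_k\vartheta'^\top x_k-\vartheta'^\top x_{(1)}\big].$$

**Lemma A.1.**

(a) For $\vartheta$ near $\theta_*$, some two of the values $\vartheta^\top x_k$ lie within $h$ of each other with probability at most $Ch$. For three values the bound is $Ch^2$.

(b) As $(\vartheta,h)\to(\theta_*,0)$, the measure $h^{-1}\mathrm{Law}(\Delta/h,Z)$ converges vaguely to $dr\otimes\nu$ on $[0,\infty)\times\mathbb B$.

(c) As $\vartheta,\vartheta'\to\theta_*$, we have $\Psi(\vartheta',\vartheta)=\frac14e^\top Me+o(|e|^2)$, where $e=\vartheta-\vartheta'$.

(d) Let $\mathcal K$ be a compact set of nonnegative functions in $C(\mathbb B)$, and let $F\in C(\mathbb B)$. Let $\zeta\ge0$ be independent of the arms, with finite moments $m_1,m_2$. Suppose an indicator $Y$ satisfies
$$\mathbf 1\{\Delta<h\zeta(b(Z)-\eta)\}\le Y\le\mathbf 1\{\Delta\le h\zeta(b(Z)+\eta)\}.$$
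Then, uniformly in $b\in\mathcal K$ as $(\vartheta,h,\eta)\to(\theta_*,0,0)$,
$$\mathbb E[YF(Z)]=hm_1\int bF\,d\nu+o(h),\qquad\mathbb E[Y\Delta]=\tfrac12h^2m_2\alpha(b)+o(h^2).$$

*Proof.* Part (a) follows from independence, the density bound and a union bound.

For (b), take continuous $F_1,F_2$ and a continuous, compactly supported $\psi$. Then $h^{-1}\mathbb E[\psi(\Delta/h)F_1(x_{(1)})F_2(x_{(2)})]$ equals
$$K(K-1)\int_0^\infty\psi(r)\int q^{F_1}_\vartheta(u+hr)\,q_\vartheta^{F_2}(u)\,Q_\vartheta(u)^{K-2}\,du\,dr,$$
where $Q_\vartheta$ is the distribution function of $q_\vartheta$. The functions $q_\vartheta^{F_i}$ are bounded and converge in $L^1$, the $Q_\vartheta$ converge uniformly, and translation is continuous in $L^1$. So the expression tends to its value at $(\theta_*,0)$. Stone–Weierstrass and (a) extend the convergence to all test functions.

For (c), put $h=|e|$. The integrand of $\Psi$ is at most $2h$. Unless three arms lie within $2h$ under $\vartheta$, it equals $(e^\top Z-\Delta)_+$. The exception contributes $O(h^3)$. Along a subsequence with $e/h\to v$, part (b) gives
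$$h^{-2}\Psi\to\tfrac12\int(v^\top z)_+^2\,d\nu=\tfrac14v^\top Mv,$$
by the symmetry of $\nu$.

For (d), pass to a subsequence along which $b$ converges uniformly. For fixed $\zeta$, the graph $r=\zeta b(z)$ is $dr\otimes\nu$-null, so (b) gives both limits. By (a), the normalized conditional expectations are bounded by $C\zeta$ and $C\zeta^2$. Dominated convergence completes the proof. ∎

### A.2 Proof of Lemma 1

(a) Since $\theta_*\notin L_0$, Assumption 2 shows that $y^\top z\ne0$ for $\nu$-almost every $z$ whenever $y\in L_0\setminus\{0\}$. Hence $b_A>0$ almost everywhere, and
$$\mathcal T(A):=N_{b_A}|_{L_0}$$
is positive definite. The map $\mathcal T$ reverses the semidefinite order, and $\mathcal T(\kappa A)=\kappa^{-1/2}\mathcal T(A)$. Therefore
$$\kappa^{-1}A\preceq A'\preceq\kappa A\quad\Longrightarrow\quad\kappa^{-1/2}\mathcal T(A)\preceq\mathcal T(A')\preceq\kappa^{1/2}\mathcal T(A).\tag{4}$$
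The least admissible $\log\kappa$ is Thompson's metric on positive definite forms, which is complete. Banach's fixed point theorem applies.

(b) The map $b\mapsto N_b$ is linear and weakly continuous on $L^2(\nu)$. The function $N\mapsto\operatorname{tr}(MN^{-1})$ is convex and tends to infinity as $N$ becomes singular on $H$. So $J$ is weakly lower semicontinuous, coercive, and strictly convex where finite. It is finite at $b\equiv1$. Hence it has a unique minimizer on the cone $b\ge0$.

The gradient at the minimizer is $\frac32b_*(z)-2z^\top D_*z$. It is nonnegative almost everywhere and vanishes where $b_*>0$. Where $b_*=0$ it is also nonpositive, so it vanishes almost everywhere. This is (2). Conversely, a solution of (2) is a stationary point of a convex functional. ∎

Part (b) used only that $\nu$ is finite and its bounded support spans $H$. It therefore also defines $\hat D_t$.

### A.3 Basic Estimates

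In the upper bounds, write $\theta=\theta_T$ and $\ell=\log T$. Let $\mathbb E_t$ denote conditioning on the history before the arms of round $t$ are drawn, and put $\pi_t=\mathbb P_t(z_t\ne0)$.

A statement holds **late** if, for some constant $k$, it holds simultaneously for all $t\in[\ell^k,T]$ with probability $1-O(T^{-4})$. We write $X_t=\bar O(y_t)$ if $|X_t|\le Cy_t$ holds late for some $C$. We write $X_t=\bar o(y_t)$ if this holds late for every $C>0$, with $k$ allowed to depend on $C$.

Every fixed power of $\ell$ is $\bar o(t^\gamma)$ for each $\gamma>0$. Initial segments of bounded sums can therefore be absorbed by increasing $k$. For example, if $X_t$ is bounded and $\bar o(t^{-1/3})$, then $\sum_{s<t}X_s=\bar o(t^{2/3})$.

Let $S_t=\sum_{s<t}\omega_s(o_s-g(\theta^\top z_s))z_s$, and note that $1\le\omega_s\le C$.

**Lemma A.2.** For any policy that includes the forced rounds:

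(a) $\lambda_{\min}(V_t)\ge ct^{1/4}$ late.

(b) $\|\hat\theta_t-\theta\|_{V_t}=\bar O(\ell^{1/2})$, and $\sum_{s\le T}\|z_s\|^2_{V_s^{-1}}\le C\ell$.

(c) For $X_s=\omega_sz_sz_s^\top$ or $X_s=\mathbf 1\{z_s\ne0\}$,
$$\sum_{s<t}(X_s-\mathbb E_sX_s)=\bar O\Big(\ell^{-1}\sum_{s<t}\pi_s+\ell^2\Big).$$

*Proof.* (a) Suppose $y^\top(x-x')=0$ almost surely. Lemma A.1(b) and Assumption 2 give $y\in\mathbb R\theta_*$, and then Assumption 1 gives $y=0$. Thus the forced differences are i.i.d. with a positive definite second moment. Apply Hoeffding's inequality entrywise.

(b) The second claim is the elliptical potential lemma. Theorem 1 of Abbasi-Yadkori et al. (2011), for vectors $\sqrt{\omega_s}z_s$ and bounded centered noise, gives
$$\|S_t\|^2_{V_t^{-1}}\le C\log\big(\det(V_t/\lambda)^{1/2}/\delta\big)\quad\text{for all }t$$
with probability $1-\delta$. Take $\delta=T^{-4}$.

The gradient of the loss at $\theta$ is $\lambda\theta-S_t$, whose $V_t^{-1}$-norm is then at most $C\sqrt\ell$. On the unit ball around $\theta$, the Hessian is at least $cV_t$. By (a), this ball contains the ellipsoid $\|\vartheta-\theta\|_{V_t}\le C'\sqrt\ell$ late. For $C'$ large, the loss on the boundary of the ellipsoid exceeds the loss at $\theta$. By convexity, the minimizer lies inside.

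(c) For each entry of $X_s$ and $|\gamma|\le1$, the process
$$\exp\Big(\gamma\sum_{s<t}(X_s-\mathbb E_sX_s)-C\gamma^2\sum_{s<t}\pi_s\Big)$$
is a supermartingale. Apply Ville's inequality with $\gamma=\pm1/\ell$. ∎

We separate length from direction by writing $\hat\theta_t=\rho_t(\theta+e_t)$ with $e_t\in H$. By Lemma A.2, this is possible late, and
$$|\rho_t-1|+|e_t|=\bar O(\ell^{1/2}t^{-1/8}).\tag{5}$$
Finally, let $\Lambda$ be the sum of $(\theta^\top z_s)^2$ over the unforced rounds $s\le T$.

## B REGRET OF A BAND

Here $B_t$ may be any even, nonnegative bonus determined by the past, with $B_t(0)=0$.

Let $h_t$ and $b_t$ also be determined by the past. Assume $h_t\ge ct^{-1/2}$ and $h_t=\bar O(t^{-1/8})$. Assume that $b_t$ lies in a fixed compact set of even nonnegative functions in $C(\mathbb B)$. Consider the condition, uniform in $z\in\mathbb B$,
$$-\bar o(h_t)\le B_t(z)-h_tb_t(z)\le\delta_th_t+\bar o(1/\ell)\,|\hat\theta_t^\top z|.\tag{6}$$

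**Lemma B.1 (One round).** Suppose (6) holds with $\delta_t=\bar O(1)$. In unforced rounds, each of the six rules satisfies
$$|\hat\theta_t^\top z_t|=\bar O(\ell h_t),\qquad\omega_t=1+\bar o(1),\qquad\pi_t=\bar O(h_t),$$
$$\mathbb E_t[\omega_tz_tz_t^\top]\succeq m_1h_tN_{b_t}-\bar o(h_t)I.$$
If $\delta_t=\bar o(1)$, then also
$$\mathbb E_t[\omega_tz_tz_t^\top]=m_1h_tN_{b_t}+\bar o(h_t),\tag{7}$$
$$\mathbb E_tr_t=\tfrac14m_2h_t^2\alpha(b_t)+\tfrac14e_t^\top Me_t+\bar o(h_t^2+|e_t|^2).\tag{8}$$

*Proof.* **Only nearly best arms are played.** Let $\gamma_i=\hat u_{k_1}-\hat u_i$. By (6), for a large constant $C_0$, we have late
$$B_{ij}\le C_0h_t+\max(\gamma_i,\gamma_j)/(2\ell).$$
We may assume that all Gaussian draws have modulus at most $\ell$, since the contrary has probability $O(T^{-10})$ per round.

An ASYM or OSYM pair must score at least as much as $(k_1,k_1)$, which forces $\max(\gamma_i,\gamma_j)\le\ell B_{ij}$. A CSYM candidate has $\gamma_i\le B_{ik_1}$. In every case, the played arms have gaps at most $2C_0\ell h_t$. Call such arms *close*. The first two claims follow, because $\omega_t$ is a continuous function of $\hat\theta_t^\top z_t$ that equals 1 at zero.

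**Three close arms are negligible.** By Lemma A.1(a), this event has conditional probability $O(\ell^2h_t^2)=\bar o(h_t)$. On it, $r_t$ differs from the regret of the greedy arm by $O(\ell h_t+|e_t|)$. By (5), this difference contributes $\bar o(h_t^2)$.

**At most two close arms.** Take $Z,\Delta$ for $\vartheta=\hat\theta_t$. The UCB rules, TS-ASYM and TS-OSYM compare the top two arms if $\Delta<\zeta B_t(Z)$. They play $(k_1,k_1)$ if $\Delta>\zeta B_t(Z)$. Here $\zeta$ is as tabulated and is independent of the arms. For TS-OSYM, the two normals belong to the two orders of the pair.

TS-CSYM selects the same unordered pair as UCB-CSYM unless both off-diagonal normals are at most $-\sqrt{4\log(Kt^2)}$. That event is independent of the arms and has probability tending to zero. It matters only when $\Delta\le B_t(Z)$, so it is absorbed in the error terms.

When the second arm is close, (6) gives
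$$b_t(Z)-\bar o(1)\le B_t(Z)/h_t\le b_t(Z)+\delta_t+\bar o(1).$$
Lemma A.1(a) now bounds $\pi_t$. Lemma A.1(d) gives the matrix lower bound, and gives (7) when $\delta_t=\bar o(1)$.

For (8), the greedy arm has conditional expected regret $\Psi(\theta,\theta+e_t)$, which Lemma A.1(c) evaluates. Comparing the top two arms adds
$$\tfrac12\theta^\top Z=\tfrac12\big(\Delta/\rho_t-e_t^\top Z\big).$$
By Lemma A.1(d), the first term contributes $\frac14m_2h_t^2\alpha(b_t)+\bar o(h_t^2)$. The second contributes $\bar o(h_t)|e_t|$, since $\int b_t(z)z\,d\nu=0$ by symmetry. ∎

**Lemma B.2 (Cumulative regret).** Suppose (6) holds with $h_t=t^{-1/3}$, $\delta_t=\bar o(1)$, and a fixed $b_t=b$ with $\beta(b)<\infty$. Then
$$T^{-1/3}R_T(\theta_T)\to\tfrac34m_2\alpha(b)+2\beta(b)/m_1.$$

*Proof.* **The design.** Put $G=\frac32m_1N_b$. Lemmas B.1 and A.2(c) give
$$V_t=t^{2/3}G+\bar o(t^{2/3}),\qquad\#\{s<t:z_s\ne0\}=\bar O(t^{2/3}).\tag{9}$$
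In unforced rounds, Lemmas B.1 and A.2(b) give
$$|\theta^\top z_s|=\bar O\big(\ell s^{-1/3}\mathbf 1\{z_s\neq0\}+\ell^{1/2}\|z_s\|_{V_s^{-1}}\big).$$
Sum the squares, using (9) on dyadic blocks for the first term and Lemma A.2(b) for the second. This yields $\Lambda=\bar O(\ell^k)$ for some $k$. Adding the forced rounds and applying Cauchy–Schwarz,
$$\sum_{s<t}(\theta^\top z_s)^2=\bar O(t^{1/4}),\qquad\sum_{s<t}|\theta^\top z_s|=\bar O(\ell^kt^{1/3}).\tag{10}$$

**The estimator.** The first-order condition is $S_t-\lambda\theta=W_t(\hat\theta_t-\theta)$, where
$$W_t=\lambda I+\sum_{s<t}\omega_sg'(u_{s,t})z_sz_s^\top$$
and $u_{s,t}$ lies between $\theta^\top z_s$ and $\hat\theta_t^\top z_s$. Since $|g'(u)-\frac14|\le Cu^2$, estimates (5), (9) and (10) give
$$W_t=\tfrac14t^{2/3}G+\bar o(t^{2/3}),\qquad|\rho_t-1|\,|W_t\theta|=\bar o(t^{1/3}).$$
Substitute $\hat\theta_t-\theta=(\rho_t-1)\theta+\rho_te_t$ and project onto $H$. With $U_t=t^{-1/3}\Pi S_t$, we obtain
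$$t^{1/3}e_t=4G^{-1}U_t+\bar o(1+|U_t|).$$
So (8) becomes
$$t^{2/3}\mathbb E_tr_t=\tfrac14m_2\alpha(b)+4U_t^\top G^{-1}MG^{-1}U_t+\bar o(1+|U_t|^2).\tag{11}$$

**Expectations.** Orthogonality of martingale increments gives
$$\mathbb E[U_tU_t^\top]=\mathbb E\Big[t^{-2/3}\sum_{s<t}\omega_s^2g'(\theta^\top z_s)\Pi z_sz_s^\top\Pi\Big].$$
The expression in brackets is $G/4+\bar o(1)$, by (9), (10) and the estimate of $\omega_s$ in Lemma B.1. This expression, $|U_t|^2$ and $t^{2/3}r_t$ are always $O(T^2)$. Exceptional events therefore contribute $O(T^{-2})$.

Fix $\eta>0$. Taking expectations in (11) shows that, for some $k$ and all large $T$,
$$\big|t^{2/3}\mathbb Er_t-\tfrac14m_2\alpha(b)-\operatorname{tr}(MG^{-1})\big|\le\eta$$
for all unforced $t\in[\ell^k,T]$. The other rounds cost $O(\ell^k+T^{1/4})$. The claim follows from $\sum_{t\le T}t^{-2/3}\sim3T^{1/3}$ and $\operatorname{tr}(MG^{-1})=2\beta(b)/(3m_1)$. ∎

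## C PROOF OF THEOREM 1

**Proof roadmap.** We first establish (6) with bounded $\delta_t$. This determines the order of the Gram matrix and improves $\delta_t$ to $\bar o(1)$. The contraction (4) then determines the limit.

Put
$$A_t=V_t|_{L_0},\qquad h_t=\lambda_{\min}(A_t)^{-1/2},\qquad b_t=a\,b_{A_t}/h_t.$$
The bounds on $h_t$ required in Appendix B follow from $\|V_t\|\le Ct$ and Lemma A.2(a).

Each $b_t$ has the form $a(z^\top Dz)^{1/2}$, where $D\succeq0$ has range in $L_0$ and operator norm 1. These functions form a compact family, and each is positive $\nu$-almost everywhere. Hence
$$cI\preceq N_{b_t}|_{L_0}\preceq CI.\tag{12}$$

**Stage 1: The length direction.** In the shallow case $B_t=h_tb_t$, so (6) holds with $\delta_t=0$.

Consider the deep case. When the Gaussian draws are at most $\ell$ in modulus, all six rules satisfy $|\hat\theta_t^\top z_t|\le\ell B_t(z_t)$ in unforced rounds. Thus $|\theta^\top z_t|=\bar O(\ell\|z_t\|_{V_t^{-1}})$ there. Lemma A.2(b) gives $\Lambda=\bar O(\ell^k)$ for some $k$, and so $\|\theta\|_{V_t}=\bar O(t^{1/8})$. By (5),
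$$\rho_t\|e_t\|_{V_t}\le\|\hat\theta_t-\theta\|_{V_t}+|\rho_t-1|\,\|\theta\|_{V_t}=\bar O(\ell^{1/2}).$$
Since $e_t\in H$, it follows that $|e_t|=\bar O(\ell^{1/2}h_t)$.

Let $v_t$ be the $V_t$-orthogonal projection of $\theta$ onto $H$, and let $y_t=\theta-v_t$. Separating forced from unforced rounds,
$$\|v_t\|_{V_t}^2=v_t^\top V_t\theta\le Ct^{1/4}|v_t|+C\Lambda^{1/2}\|v_t\|_{V_t}.$$
As $|v_t|\le h_t\|v_t\|_{V_t}$, we get $|v_t|\le Ch_t(t^{1/4}h_t+\Lambda^{1/2})$.

The decomposition $\mathbb R^d=H\oplus\mathbb Ry_t$ is $V_t$-orthogonal, so
$$\|z\|^2_{V_t^{-1}}=b_{A_t}(z)^2+(y_t^\top z)^2/\|y_t\|^2_{V_t}.$$
We have $|y_t|\ge\operatorname{dist}(\theta,H)\ge c$, so $\|y_t\|_{V_t}\ge ct^{1/8}$ late. Also
$$|y_t^\top z|\le|\hat\theta_t^\top z|/\rho_t+2|e_t|+2|v_t|.$$
Together these prove (6) with
$$\delta_t=\bar O(t^{1/8}h_t)+\bar o(1)=\bar O(1).\tag{13}$$

**Stage 2: Order of growth.** Let $\Sigma_t=\sum_{s<t}h_s$. Since $\Sigma_t\ge ct^{1/2}$ for $t\ge2$, it dominates the forced rounds and any initial segment. Lemma B.1, Lemma A.2(c) and (12) give
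$$c\Sigma_tI\preceq A_t\preceq C\Sigma_tI\quad\text{late}.$$
Thus $h_t$ is of order $\Sigma_t^{-1/2}$, and the increments of $\Sigma_t^{3/2}$ lie between two positive constants. It follows that
$$ct^{2/3}I\preceq A_t\preceq Ct^{2/3}I\quad\text{late}.\tag{14}$$
In particular $h_t=\bar O(t^{-1/3})$, and (13) improves to $\delta_t=\bar o(1)$.

**Stage 3: The limit.** Equation (7) and Lemma A.2(c) now give
$$A_t=am_1\sum_{s<t}\mathcal T(A_s)+\bar o(t^{2/3}).$$
Put $c_a=(3am_1/2)^{2/3}$ and $A_t^\circ=c_at^{2/3}A_L$. Since $\mathcal T(A_L)=A_L$,
$$am_1\sum_{s<t}\mathcal T(A_s^\circ)=A_t^\circ+O(1).$$

Suppose $\kappa^{-1}A_t^\circ\preceq A_t\preceq\kappa A_t^\circ$ holds late. By (4) and the last two displays, the same holds late with any $\kappa'>\sqrt\kappa$. Some $\kappa$ is admissible by (14), and finitely many repetitions reach any $\kappa>1$. Therefore
$$A_t=c_at^{2/3}A_L+\bar o(t^{2/3}).$$

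Consequently (6) also holds with $h_t=t^{-1/3}$, $\delta_t=\bar o(1)$ and $b=ac_a^{-1/2}b_L$. Lemma B.2 gives the limit
$$\frac{3m_2a^2\alpha(b_L)}{4c_a}+\frac{2c_a^{1/2}\beta(b_L)}{am_1}.$$
Since $am_1=\frac23c_a^{3/2}$, this is (3). ∎

## D PROOF OF THEOREM 2

Write $N_*,\alpha_*,\beta_*$ for the quantities associated with $b_*$. By (2),
$$\alpha_*=\tfrac43\operatorname{tr}(D_*N_*)=\tfrac43\beta_*,\qquad\text{so}\qquad C_*=3\beta_*.$$

### D.1 Lower Bound

Fix a small $\eta>0$. Draw $\theta$ from a smooth density on $\theta_*+H$ with finite Fisher information $I_0$. Take it supported in a sufficiently small ball around $\theta_*$ inside $U$. Expectations now include this draw.

Let $\bar\theta_t$ be the posterior mean before round $t$; it lies in the same ball. Let $\bar r_t\ge0$ be the regret of the chosen pair, evaluated at $\bar\theta_t$. Given the past, $\theta$ is independent of the new arms and the chosen pair. Hence
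$$\mathbb Er_t=\mathbb E\Psi(\theta,\bar\theta_t)+\mathbb E\bar r_t.\tag{15}$$

**Cost of uncertainty.** The Fisher information of the history, along $H$, is $\mathbb E_\theta\sum_{s<t}g'(\theta^\top z_s)\Pi z_sz_s^\top\Pi$. The matrix van Trees inequality (see Gill and Levit, 1995) bounds the error matrix of any estimator from below by the inverse of the prior information plus the average data information. Since $g'\le\frac14$,
$$\mathbb E(\theta-\bar\theta_t)(\theta-\bar\theta_t)^\top\succeq4G_t^{-1},\qquad G_t:=4I_0+\sum_{s<t}\mathbb E\,\Pi z_sz_s^\top\Pi.$$
As $M$ is positive definite on $H$, Lemma A.1(c) and (15) give
$$\mathbb Er_t\ge(1-\eta)\big(\operatorname{tr}(MG_t^{-1})+\mathbb E\bar r_t\big).\tag{16}$$

For $\Gamma\succ0$ we have $G_t^{-1}\succeq2\Gamma^{-1}-\Gamma^{-1}G_t\Gamma^{-1}$. Taking $\Gamma=\frac32t^{2/3}N_*$ gives
$$\operatorname{tr}(MG_t^{-1})\ge\tfrac43\beta_*t^{-2/3}-\tfrac49t^{-4/3}\operatorname{tr}(D_*G_t).$$
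Multiply by $t^{-1/3}$ and sum. Using $\sum_{t>s}t^{-5/3}\le\frac32s^{-2/3}$ and (2), we obtain
$$\sum_{t\le T}t^{-1/3}\operatorname{tr}(MG_t^{-1})\ge\tfrac43\beta_*\log T-\tfrac12\sum_{t\le T}t^{-2/3}\,\mathbb Eb_*(z_t)-O(1).\tag{17}$$

**Cost of information.** Put $h=t^{-1/3}$, and let $\gamma_i$ be the gap of arm $i$ under $\bar\theta_t$. Whatever pair is selected,
$$\tfrac12hb_*(z_t)-\bar r_t\le\tfrac12\max_{i,j}\big\{hb_*(x_{t,i}-x_{t,j})-\gamma_i-\gamma_j\big\}.$$
The right side is at most $Ch$. Unless three arms lie within $Ch$, it equals $\frac12(hb_*(Z)-\Delta)_+$, with $Z,\Delta$ taken at $\bar\theta_t$. Lemma A.1(a,b) therefore gives, for large $t$,
$$\mathbb E\big[\bar r_t-\tfrac12t^{-1/3}b_*(z_t)\big]\ge-\big(\tfrac14\alpha_*+\eta\big)t^{-2/3}.\tag{18}$$

**Conclusion.** Since $\frac43\beta_*-\frac14\alpha_*=\beta_*$, inequalities (16)–(18) imply
$$\sum_{t\le T}t^{-1/3}\mathbb Er_t\ge(1-\eta)(\beta_*-\eta)\log T-O(1).$$
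Suppose $\sup_{\theta\in U}R_t(\theta)\le C't^{1/3}$ for all large $t$. Summation by parts bounds the left side by $\frac13C'\log T+O(1)$. Thus $C'\ge3(1-\eta)(\beta_*-\eta)$. Letting $\eta\to0$ proves (a). ∎

### D.2 Upper Bound

The arms used in $\hat\nu_t$ are independent of $\hat\theta_{\lceil t/2\rceil}$. Lemmas A.1(b) and A.2, with Hoeffding's inequality, show that the moments of $\hat\nu_t$ of degree at most four differ from those of $\nu$ by $\bar o(1)$.

We check that the solution of (2) is continuous in these data. Let $\nu_n$ be measures on hyperplanes $H_n\to H$, supported in $\mathbb B$, whose moments up to degree four tend to those of $\nu$. Let $b_n,N_n,D_n$ be their solutions.

Comparison with $b\equiv1$ bounds both $\alpha(b_n)$ and $\beta(b_n)$. The first bound keeps $N_n$ bounded above, and the second keeps it bounded below on $H_n$. Every limit point $(N,D)$ therefore satisfies
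$$N=\tfrac43\int(z^\top Dz)zz^\top d\nu,\qquad D=N^{-1}MN^{-1}.$$
Lemma 1(b) forces $D=D_*$.

Thus $\hat D_t=D_*+\bar o(1)$, and (6) holds with $h_t=t^{-1/3}$, $b=b_*$ and $\delta_t=\bar o(1)$. Lemma B.2 with $m_1=m_2=1$ gives the limit $J(b_*)$. ∎

## E PROOFS OF THE COROLLARIES

Multiplying the equation of Lemma 1(a) by $A_L^{-1}$ and taking traces gives
$$\int b_L^3\,d\nu=\dim L_0.\tag{19}$$

**Proof of Corollary 1.** Differentiating (3) in $a$ gives $a_*$, and substitution gives the two formulas.

In the deep case $N_{b_L}=A_L$ on $H$, so $\beta(b_L)=\operatorname{tr}(MA_L^{-1})=\alpha(b_L)$. Hölder's inequality and (19) give $\mathcal E(b_L)=\alpha(b_L)\le p^{2/3}\nu(H)^{1/3}$. Finally, $\nu(H)\le K\bar q$ by Definition 1. ∎

**Proof of Corollary 2.** The measure $\nu$ is invariant under orthogonal maps of $H$. By the uniqueness in Lemma 1, $b_*\propto|z|^2$ on $H$, and $b_L\propto|z|$ in the deep case.

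(a) For $b=|z|^j$ we have $\alpha=\mu_{2j}$ and $\beta=p\mu_2/\mu_{j+2}$. Hence
$$\mathcal E(|z|)^3=p^2\mu_2^3/\mu_3^2,\qquad\mathcal E(|z|^2)^3=p^2\mu_2^2/\mu_4,$$
which gives both formulas.

For uniform arms on the sphere, under the normalized $\nu$ we have $|z|=\sqrt{1-s^2}\,|y-y'|$. Here $y,y'$ are independent and uniform on the unit sphere of $H$, and $s$ has density proportional to $(1-s^2)^{d-3}Q(|\theta_*|s)^{K-2}$. Since $\frac12\le Q\le1$ on $[0,\infty)$, we have $s\to0$ and $|z|\to\sqrt2$ in probability as $d\to\infty$. The factor therefore tends to 1.

For unboundedness, take $K=2$. Let $P$ mix the uniform law on the ball of radius $\tau$, with weight $1-\tau^2$, and the uniform law on the unit ball, with weight $\tau^2$. Expanding the quadratic expression in Definition 1 gives $\mu_j\asymp\tau^{j-1}+\tau^2$. Thus $\mu_2\mu_4/\mu_3^2\asymp1/\tau$ as $\tau\to0$.

(b) The vectors $y$ and $\Pi y$ define the same functional on $H$, so we may replace $L$ by the $k$-dimensional space $\Pi L$. By uniqueness, $b_L$ is proportional to $b(z)$, the length of the projection of $z$ onto $\Pi L$. By (19),
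$$\frac{\beta(b_L)}{\alpha(b_L)}=\frac{\beta(b)\int b^3d\nu}{k\,\alpha(b)}.$$

Since $b$ is homogeneous of degree one, the radial law of $\nu$ cancels from this expression and from $\mathcal E(b)/\mathcal E(|z|)$. We may therefore compute both with the standard normal law on $H$.

Under that law $M=I$, $\alpha(b)=k$ and $\int b^3=(k+1)\chi_k$. The matrix $N_b$ equals $(k+1)\chi_k/k$ on $\Pi L$ and $\chi_k$ on its orthogonal complement in $H$. Hence
$$\beta(b)=\frac1{\chi_k}\Big(p-\frac k{k+1}\Big),\qquad\mathcal E(b)^3=\varphi(k),\qquad\frac{\beta(b_L)}{\alpha(b_L)}=\frac{(k+1)p-k}{k^2}.$$
These give the coefficient and the ratio.

Finally, $\sqrt{2k/\pi}\le\chi_k\le\sqrt k$, by $\|\cdot\|_2\ge k^{-1/2}\|\cdot\|_1$ and Jensen's inequality. Therefore
$$\frac{\varphi(k)}{\varphi(p)}\le\frac\pi2\Big(\frac{(p-\frac12)(p+1)}{p^2}\Big)^2\le\frac\pi2\Big(\frac98\Big)^2<2.\qquad∎$$
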